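# FINITE MARKOV DECISION PROCESSES WITH TOTAL OR AVERAGE COST: AN EXACT QUASI-POLYNOMIAL REDUCTION TO DISCOUNTING WITH A POLYNOMIAL HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite Markov decision processes (MDPs) with $n$ states and $m$ state-action pairs. A classical transformation turns a transient MDP into a discounted one whose effective horizon is the largest expected lifetime $T$, which can be exponential in $n$. We construct a discounted MDP whose effective horizon is $O(n^{18})$, whatever $T$ is, and whose size is $m(n\log T)^{O(\log n)}$. A linear map takes its occupation measures exactly onto those of the transient MDP, for every initial distribution. The reduction therefore serves all costs and all constraints at once. We obtain the same result for the expected average cost, with no ergodicity assumption and with $T$ a bound on hitting times. For the total cost, the size is optimal in the worst case up to the constant in the exponent: on a family of MDPs with two actions per state and $\log T\ge n$, every such reduction with horizon at most $2^n$ has size $(n\log T)^{\Omega(\log n)}$.

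**Keywords:** Constrained Markov decision processes, occupation measures, total cost, average cost, effective horizon, reduction to discounting.

## 1 Introduction

Much of the quantitative theory of Markov decision processes (MDPs) concerns the cost discounted by a factor $\alpha$, and is expressed through the effective horizon $H=1/(1-\alpha)$. Value iteration gains a digit every $O(H)$ steps, and the bounds of Ye [20] for policy iteration are nearly linear in $H$. This is one reason to convert other criteria into the discounted one. For a constrained problem the conversion must preserve several costs together, so the natural object to preserve is the set of occupation measures.

Altman [2] studied this set for the total cost in transient, absorbing and contracting MDPs. He recalls that the three classes coincide for finite models (Kallenberg [12]), and that a contracting model can be rewritten as a discounted one (van der Wal [19]). Every finite transient MDP is thus a discounted MDP in disguise. We ask how long the horizon of that discounted MDP has to be.

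The known answer is the diagonal scaling of Hoffman and Veinott [18]; see Feinberg and Huang [7]. It gives $H=T$, the largest expected lifetime, which can be exponential in the number of states. Diagonal scaling preserves spectral radii, so it cannot shorten the horizon of a model that is already discounted. For the average cost, the exact reductions of Ross [16], Akian and Gaubert [1] and Feinberg and Huang [7] need a state that every policy reaches, and their horizon is a bound on its hitting time. For multichain models there are approximate reductions whose horizon depends on spans and transient times; see Zurek and Chen [21]. At the other extreme, one gets $H=1$ by introducing an action for each deterministic policy, at the price of exponential size. We know of no earlier construction that keeps both the size and the horizon subexponential.

We first treat a finite transient MDP with $n$ states and $m$ state-action pairs. We show that its occupation measures are exactly a linear image of those of a discounted MDP with

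$$\text{horizon } O(n^{18})\qquad\text{and}\qquad \text{size } m\,(n\log T)^{O(\log n)}$$

(Theorem 5.1). The horizon does not depend on the transition probabilities, and for rational data the size is quasi-polynomial in the input length. The states of the new model stand for initial distributions that may have negative entries. These allow repeated returns to a state to be cancelled before the policy is known.

We then obtain the same bounds for the state-action frequencies of any finite multichain MDP, with $T$ a bound on hitting times (Theorem 6.1).

Lastly, we show that the size in Theorem 5.1 cannot be improved in general, apart from the constant in the exponent (Theorem 7.1). In our examples $\log T$ ranges from a polynomial in $n$ to an exponential in a power of $n$, and horizons up to $2^n$ are allowed.

These are structural results, and we claim no speed-up over linear programming. They do give a form of value iteration with quasi-polynomially many Bellman updates. Chatterjee et al. [5] ask for subexponentially many updates after a polynomial-time, graph-theoretic preprocessing; our preprocessing is not of that kind. Soleymani and Farina [17] recently gave a quasi-polynomial algorithm for $\ell_\infty$ contractions. It solves a given fixed-point problem, whereas we construct one model that is equivalent for all costs. Hertrich and Loho [9] and Hertrich and Stargalla [10] prove lower bounds for acyclic recursions that solve combinatorial problems.

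Several ingredients are borrowed. Removing self-loops and watching a chain on a subset of states is state reduction, as in Grassmann, Taksar and Heyman [8]. Eliminating a constant fraction of the states in each round is used in Laplacian solvers, such as that of Kyng et al. [14]. Rounded promises are carried in the state by McMahan [15]. The lower bound follows a pattern from proof complexity: randomness rules out wide objects (Beame and Pitassi [4]), and extendable partial assignments rule out narrow ones (Atserias and Dalmau [3]).

## 2 The model

A *model* is a triple $\mathcal M=\{\mathbf X,\mathsf A,\mathcal P\}$, where

- $\mathbf X$ is a finite set of states.
- $\mathsf A(x)$ is the finite nonempty set of actions at $x$. We put $\mathcal K=\{(x,a):x\in\mathbf X,\ a\in\mathsf A(x)\}$.
- $\mathcal P_{\kappa y}\ge0$, for $\kappa\in\mathcal K$, is the probability of moving to $y$. With the remaining probability $1-\sum_y\mathcal P_{\kappa y}\ge 0$ the process is absorbed. The model is *stochastic* if this never happens.

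For the model to be reduced we write $n=|\mathbf X|\ge2$ and $m=|\mathcal K|$. Throughout, $T\ge2$ and $\log$ is to base 2. For $\rho\in\mathbb R^{\mathcal K}$, let $|\rho|$ be the sum of its coordinates, and put

$$\bar\rho(x)=\sum_a\rho(x,a),\qquad (\Delta\rho)(x)=\bar\rho(x)-\sum_\kappa\rho(\kappa)\mathcal P_{\kappa x},\qquad \mathbf Q(\beta)=\{\rho\ge0:\Delta\rho=\beta\}.$$

Policies may be randomized and history dependent, and $U_D$ denotes the stationary deterministic ones. The occupation measure of a policy $u$ for the initial distribution $\beta$ is

$$f(\beta,u;x,a)=\sum_{t\ge1}P^u_\beta(X_t=x,A_t=a),$$

and $\mathbf L(\beta)$ is the set of all of them. For a stochastic model, $\mathbf L_{ea}(\beta)$ is the set of limit points of $t^{-1}\sum_{s\le t}P_\beta^u(X_s=\cdot,A_s=\cdot)$, over all policies. For $g\in U_D$ the limit exists and is written $f_{ea}(\beta,g)$.

A substochastic matrix $P$ is *transient* if its Green matrix $G=\sum_{t\ge0}P^t$ is finite. In that case

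$$G(v,w)=\Pr\nolimits_v(w\text{ is visited})\,G(w,w).\tag{1}$$

Hence the expected lifetime from any state is at most $\operatorname{tr}G$.

**Definition 2.1** *(Transience)*
A policy $g\in U_D$ is *$T$-transient* if its transition matrix is transient and the diagonal entries of its Green matrix are at most $T$. A model is $T$-transient if every $g\in U_D$ is, and *transient* if this holds for some $T$.

Any bound on the expected lifetime can serve as $T$. We use the following known facts; see [2, 12] for (i) and [6, 11, 12] for (ii).

**Theorem 2.1** *(Occupation measures of finite models)*
(i) In a transient model, $\mathbf L(\beta)=\mathbf Q(\beta)=\operatorname{co}\{f(\beta,g):g\in U_D\}$. Each $\rho$ in this set is the occupation measure of a stationary policy $w(\rho)$, which chooses $a$ at $x$ with probability $\rho(x,a)/\bar\rho(x)$ whenever $\bar\rho(x)>0$.
(ii) In a stochastic model,

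$$\mathbf L_{ea}(\beta)=\operatorname{co}\{f_{ea}(\beta,g):g\in U_D\}=\{\rho\ge0:\ \Delta\rho=0,\ \ \beta-\bar\rho\in\Delta\mathbb R_+^{\mathcal K}\}.$$

A model has *horizon* $H$ if the transition probabilities of each state-action pair sum to at most $\alpha=1-1/H$. If we divide them by $\alpha$ and send the missing mass to a costless trap, its total cost becomes an ordinary $\alpha$-discounted cost. The *size* of a model is the number of state-action pairs plus the number of nonzero transition probabilities.

**Definition 2.2** *(Representation)*
A *representation* of $\mathbf L$ is a model $\mathcal M'$ of some horizon $H$, with $\mathbf X\subset\mathbf X'$, together with *outputs* $\Lambda_b\in\mathbb R^{\mathcal K}$, $b\in\mathcal K'$, such that

$$\Lambda\,\mathbf L'(\beta)=\mathbf L(\beta)\quad\text{for every distribution }\beta\text{ on }\mathbf X.$$

Primes refer to $\mathcal M'$, and $\Lambda\rho'=\sum_b\rho'(b)\Lambda_b$ is called the *total output*. A representation of $\mathbf L_{ea}$ is defined by $\Lambda\,\mathbf L'(\beta)=\mathbf L_{ea}(\beta)$.

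## 3 Schemes and plans

We build representations from linear identities between signed initial distributions.

**Definition 3.1** *(Scheme)*
A *scheme* consists of finitely many *nodes* $v$, each with a *label* $s_v\in\mathbb R^{\mathbf X}$, and finitely many *rules*. A rule $b$ has an origin $v$, an output $\Lambda_b\in\mathbb R_+^{\mathcal K}$, and at most two successors $v_i$ with probabilities $p_i$. Its absorption probability is $p_0=1-\sum_{i\ge1}p_i\ge0$. Every rule must satisfy

$$s_v=\Delta\Lambda_b+\sum_{i\ge1}p_is_{v_i}.\tag{2}$$

A node may be the origin of no rule. Successors of probability zero are dropped, and $0/0=0$. The size of a scheme is its number of nodes and rules. The scheme *contains* $\mathbf X$ if each $x\in\mathbf X$ is a node with label $\delta_x$.

**Definition 3.2** *(Plan)*
A *plan* is a set $W$ of nodes with one rule $b(v)$ at each $v\in W$, such that all successors lie in $W$ and the resulting transition matrix $P$ is transient. Its *duration* is the largest expected lifetime from a node of $W$. It is a plan *for* $g\in U_D$ if the scheme contains $\mathbf X$, $\mathbf X\subset W$, and the outputs of its rules are supported on the pairs $(x,g(x))$.

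The total output of a plan from $v$ is $\xi_v=\sum_wG(v,w)\Lambda_{b(w)}$. By (2), $\Delta\xi_v=s_v$. If $g$ is transient, the equation $\Delta\xi=\delta_x$ has only one solution supported on the pairs $(y,g(y))$. Any plan for $g$ then satisfies

$$\xi_x=f(\delta_x,g),\qquad x\in\mathbf X.\tag{3}$$

For an integer $D\ge1$, let $q$ be the power of two with $3D\le q<6D$, and define the grid

$$\mathbb G_D=\{j2^k:\ j,k\in\mathbb Z,\ q\le j<2q\}.$$

It contains 1 and has $q$ points in each interval $[2^k,2^{k+1})$. Rounding a positive number up to the grid multiplies it by at most $1+1/(3D)$.

**Lemma 3.1** *(Rounding a superharmonic function)*
Let $P$ be transient with $\operatorname{tr}G\le D$, and let $h>0$ satisfy $h\ge Ph$. Then there is a function $e$ with values in $\mathbb G_D$ such that

$$2h\le e\le4h,\qquad e-Pe\ge h-Ph.$$

**Proof:** Optional stopping gives $\Pr_v(w\text{ is visited})\,h(w)\le h(v)$. By (1), $Gh\le Dh$. Put $e_0=2h+Gh/D\le3h$, and let $e$ be $e_0$ rounded up to the grid. Then $e\le e_0+h/D\le4h$, and

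$$Pe\le 2Ph+\frac{Gh-h}{D}+\frac{Ph}{D}\le 2Ph+\frac{Gh}{D}.$$

Hence $e-Pe\ge e_0-Pe\ge2(h-Ph)\ge h-Ph$. ■

The next lemma is the Hoffman–Veinott scaling, with the scale chosen by the controller. It discards the slow plans and keeps the fast ones.

**Lemma 3.2** *(Discounting a scheme)*
From a scheme of size $N$ and an integer $H$ one can construct a model $\mathcal M'$ of horizon $H$ and size $O(H^4N)$. Its outputs are positive multiples of those of the scheme, and it has the following properties.
(i) If a node $v$ is a state of $\mathcal M'$, then the total output $\xi$ from $v$ under any policy satisfies $\Delta\xi=s_v$.
(ii) For each plan of duration at most $H/2$, all its nodes are states of $\mathcal M'$, and one stationary deterministic policy has total output $\xi_v$ from each of them.
The lemma also holds with three successors per rule, and with any linear map in place of $\Delta$.

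**Proof:** Take the states $(v,j)$, $1\le j\le H$, with labels $Hs_v/j$, and identify $v$ with $(v,H)$. Consider a rule $b$ at $v$ and integers $j_i\in\{1,\dots,H\}$ with $\sum_ip_ij_i\le j-1$. Give $(v,j)$ an action that has output $H\Lambda_b/j$ and moves to $(v_i,j_i)$ with probability $p_ij_i/j$. These probabilities sum to at most $1-1/H$, and (2) holds for the new labels.

Repeatedly delete the states that have no action and the actions that have a deleted successor. What remains is $\mathcal M'$. Multiplying (2) by an occupation measure of $\mathcal M'$ and summing gives (i).

For (ii), let $\tau=1+P\tau$ be the expected lifetime in the plan, and put $j(v)=\lceil2\tau(v)\rceil\le H$. For the rule $b(v)$,

$$\sum_ip_ij(v_i)\le2(\tau(v)-1)+1\le j(v)-1.$$

Each state $(v,j)$ with $v\in W$ and $j\ge j(v)$ thus has the action given by $b(v)$ and $j_i=j(v_i)$. These actions lead only to such states, so none of them is deleted. Under them the total output from $(v,j)$ is $H\xi_v/j$, because these vectors solve the linear equations that determine it. ■

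## 4 Acceleration

For a plan for $g$ and a set $F\subset\mathbf X$, let $G^F$ be the Green matrix of the restriction of $P$ to $W\setminus F$. We call the plan *$(F,D)$-good* if

$$\operatorname{tr}G^F\le D\qquad\text{and}\qquad G(y,y)\le T\quad\text{for all }y\in F.$$

Such a plan can be slow only through its returns to $F$. We shrink $F$ by a constant factor at a time, using the following colouring argument of Kreutzer et al. [13].

**Lemma 4.1** *(A large set that is left quickly)*
Let $J$ be a substochastic matrix on a finite set $F$, with zero diagonal. There is $I\subset F$ with $|I|\ge|F|/4$ and $J(y,I)\le1/2$ for all $y\in I$.

**Proof:** Order $F$. Going upwards, give each $y$ a first bit, chosen so that the earlier states with the same bit receive at most half of the mass that $y$ sends to earlier states. Going downwards, choose a second bit in the same way with respect to later states. Let $I$ be the largest of the four classes. ■

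**Lemma 4.2** *(One round of acceleration)*
Let $\mathcal S$ be a scheme that contains $\mathbf X$, and let $D\ge n^2$ be an integer. From $\mathcal S$, $D$ and $T$ alone one can construct a scheme $\mathcal S^+$ that contains $\mathbf X$ and satisfies:
(i) The size grows by a factor $O(nD^3\log^3T)$, and $\max_b|\Lambda_b|$ by a factor at most $T$.
(ii) If $\mathcal S$ has an $(F,D)$-good plan for $g$, then $\mathcal S^+$ has an $(F^+,80D)$-good plan for $g$ with $|F^+|\le\frac34|F|$.

**Proof:** *Step 1: the scheme.* Let $E=\mathbb G_D\cap[1/T,1]$, so that $|E|=O(D\log T)$. Keep all nodes and rules of $\mathcal S$. For each node $v$, each $y\in\mathbf X$ and each $e\in E$, add a node $(v,y,e)$ whose label is defined by

$$e\,s_{(v,y,e)}=s_v-(1-e)\delta_y.\tag{4}$$

It stands for starting at $v$ with a promise to deliver mass $1-e$ to $y$. We identify $(v,y,1)$ with $v$ and $(y,y,e)$ with $y$, and we also write $(y,y,0)=y$. These conventions agree with (4).

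Consider a rule $b$ of $\mathcal S$ at $v$, a state $y$, and numbers $e_i$ for which the nodes $(v_i,y,e_i)$ are defined. Put

$$\bar e=p_0+\sum_{i\ge1}p_ie_i.$$

Add an intermediate node $\iota$ with a single rule, which has output zero and moves to $(v_i,y,e_i)$ with probability $p_ie_i/\bar e$. Define $s_\iota$ by (2). For each $e\in E$ with $e\ge\bar e$, give $(v,y,e)$ a rule that has output $\Lambda_b/e$, moves to $\iota$ with probability $\bar e/e$, and moves to $y$ otherwise.

By (2) and (4), $\bar e\,s_\iota=s_v-\Delta\Lambda_b-(1-\bar e)\delta_y$. Hence

$$\Delta\Lambda_b+\bar e\,s_\iota+(e-\bar e)\delta_y=e\,s_{(v,y,e)},$$

which is (2) for the new rule. Counting the choices of $y,e_1,e_2,e$ gives (i).

*Step 2: the promises.* Fix an $(F,D)$-good plan for $g$. Put $U=W\setminus F$, let $P_U$ be the restriction of $P$ to $U$, and let $p_0(v)$ be the absorption probability at $v$.

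Fix $y\in F$. Let $\pi_y(v)$ be the probability that the chain started at $v$ visits $F$ and does so first at $y$. In particular $\pi_y(y)=1$, and $\pi_y=0$ on $F\setminus\{y\}$. On $U$, the function $h=1-\pi_y+1/T$ satisfies

$$(h-P_Uh)(v)=(1+1/T)\big(1-P(v,U)\big)-P(v,y)\ \ge\ p_0(v)+P(v,F\setminus\{y\}).$$

Apply Lemma 3.1 to $P_U$ and $h$, and let $e_y$ be the minimum of the resulting function and 1. It takes values in $E$. Extend it by $e_y(y)=0$ and $e_y=1$ on $F\setminus\{y\}$, and put $\bar e_y=p_0+Pe_y\le1$. Then

$$\bar e_y\le e_y\ \text{ on }U,\qquad 1-\pi_y\le e_y\le4(1-\pi_y+1/T)\ \text{ on }W.\tag{5}$$

If $v\in U$ and $e_y(v)<1$, then $2h(v)<1$ and so $\pi_y(v)>1/2$. For each $v\in U$ this happens for at most one $y$.

Let $\varepsilon_y$ be the probability that, after a step from $y$, the chain is absorbed or visits $F\setminus\{y\}$ before it visits $y$ again. Then

$$\varepsilon_y=p_0(y)+\big(P(1-\pi_y)\big)(y)\ \ge\ 1/G(y,y)\ \ge\ 1/T.$$

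By (5), $\varepsilon_y\le\bar e_y(y)\le8\varepsilon_y$. Let $e_y^*\in E$ be $\bar e_y(y)$ rounded up to the grid. Since $D\ge4$,

$$\varepsilon_y\le e_y^*\le\min(9\varepsilon_y,1).\tag{6}$$

*Step 3: the new plan.* The nodes of $U$ keep their rules. If $v\in U$ and $e_y(v)<1$, include the node $v^y=(v,y,e_y(v))$. Use there the rule of Step 1 built from $b(v)$, $y$, $e_i=e_y(v_i)$ and $e=e_y(v)$; it exists by (5). At $y\in F$, use the rule built from $b(y)$, $y$, $e_i=e_y(v_i)$ and $e=e_y^*$. Include the intermediate nodes of all these rules. All outputs remain supported on the pairs $(x,g(x))$.

Let $\tilde G$ be the Green matrix of the new chain restricted to the complement of $F$. From $U$ the chain meets no new node before it visits $F$, so $\tilde G(v,v)=G^F(v,v)$ on $U$. From $v^y$ it reaches $w^y$ through the intermediate node with probability

$$P(v,w)\,e_y(w)/e_y(v).\tag{7}$$

A closed path through $v^y$ that avoids $F$ consists of such double steps, and the ratios cancel along it. Hence $\tilde G(v^y,v^y)\le G^F(v,v)$. The same bound holds at the intermediate node after $v^y$, whose only predecessor is $v^y$. The intermediate node after $y\in F$ has diagonal entry 1. Each $v\in U$ has at most one copy $v^y$, so

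$$\operatorname{tr}\tilde G\le3D+n.\tag{8}$$

Next consider the old paths that start at $y\in F$, run through $U$, and end in $F\setminus\{y\}$ or in absorption. They correspond one-to-one to the new paths from $y$ that have the same end and avoid $F$ in between. The new path uses the copies $w^y$ until it first meets a node with $e_y=1$, and old nodes afterwards.

Formula (7) holds also for a step to such a node, and for absorption if we give absorption the value $e_y=1$. For the first step the denominator is $e_y^*$. By telescoping, the probability of every such path is multiplied by $1/e^*_y$.

Let $J(y,z)$ be the probability that $z$ is the first state of $F\setminus\{y\}$ visited from $y$. By the previous paragraph, $J$ is the same in both chains. In the chain watched on $F$, the mean number of consecutive visits to $y$ changes from $1/\varepsilon_y$ to $e_y^*/\varepsilon_y$. By (6) this is at most 9, and no larger than before. The new chain is therefore transient, and its Green matrix still has diagonal entries at most $T$ on $F$.

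*Step 4: shrinking $F$.* Take $I$ from Lemma 4.1 and put $F^+=F\setminus I$. From any node, the expected number of visits to $I$ before $F^+$ is at most $2\cdot9=18$. The time spent outside $F$ before $F^+$ is visited splits into stretches: an initial one, and one after each visit to $I$. Each stretch contributes at most $\tilde G(v,v)$ expected visits to a node $v\notin F$. By (8) and $n\le D/2$, the trace of the Green matrix outside $F^+$ is at most

$$19(3D+n)+18n\le80D.\qquad ■$$

From now on, put

$$r=\lfloor\log_{4/3}n\rfloor+1,\qquad D_*=80^rn^2\le80\,n^{18}.$$

**Theorem 4.1** *(Fast plans for all policies)*
For every model and every $T$ there is a scheme of size $m(n\log T)^{O(\log n)}$, with $|\Lambda_b|\le T^r$ for all rules, in which every $T$-transient $g\in U_D$ has a plan with $\operatorname{tr}G\le D_*$.

**Proof:** Number the states $1,\dots,n$. For $\kappa=(x,a)$, give $x$ a rule whose output is the unit vector at $\kappa$ and which moves to a new node $(\kappa,1)$. The node $(\kappa,i)$ has one rule, with output zero. It moves to state $i$ with probability $\mathcal P_{\kappa i}/(1-\sum_{j<i}\mathcal P_{\kappa j})$. Otherwise it moves to $(\kappa,i+1)$, or is absorbed if $i=n$.

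Define the labels of the new nodes by (2). Then $s_{(\kappa,1)}=\mathcal P_{\kappa\cdot}$, so (2) also holds at $x$ with $s_x=\delta_x$. This scheme has size $O(mn)$.

A $T$-transient $g$ gives a plan with $n^2$ nodes outside $\mathbf X$, none of which is on a cycle avoiding $\mathbf X$. This plan is $(\mathbf X,n^2)$-good. Apply Lemma 4.2 with $D=n^2,80n^2,\dots,80^{r-1}n^2$. Since $(3/4)^rn<1$, the last set $F$ is empty. Each of the $r$ rounds multiplies the size by $(n\log T)^{O(1)}$. ■

The sets $F$ and the promises depend on $g$, but the scheme does not.

## 5 The total cost

**Theorem 5.1** *(Exact reduction, the total cost)*
Let $\mathcal M$ be a finite model with at least one $T$-transient policy in $U_D$. There is a model $\mathcal M'$ with $\mathbf X\subset\mathbf X'$, horizon $H=2D_*\le160\,n^{18}$, size $m(n\log T)^{O(\log n)}$ and nonnegative outputs, such that for all $\beta$

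$$\operatorname{co}\{f(\beta,g):g\in U_D\text{ is }T\text{-transient}\}\ \subset\ \Lambda\,\mathbf L'(\beta)\ \subset\ \mathbf Q(\beta).$$

In particular, if $\mathcal M$ is $T$-transient, then $\mathcal M'$ is a representation of $\mathbf L$.

**Proof:** Apply Lemma 3.2 to the scheme of Theorem 4.1. By (1), the plans of that theorem have duration at most $D_*$, so $\mathbf X\subset\mathbf X'$. Lemma 3.2 (i) gives the second inclusion. Lemma 3.2 (ii), equation (3) and the convexity of $\mathbf L'(\beta)$ give the first. For a $T$-transient model, both outer sets equal $\mathbf L(\beta)$ by Theorem 2.1 (i). ■

For costs $c^0,\dots,c^K$ of any sign and real bounds $V_k$, consider the problem

**COP:** minimize $\langle c^0,f(\beta,u)\rangle$ subject to $\langle c^k,f(\beta,u)\rangle\le V_k$, $k=1,\dots,K$.

Let **COP**$'$ be the same problem in $\mathcal M'$, with the costs $b\mapsto\langle c^k,\Lambda_b\rangle$.

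**Corollary 5.1** *(Constrained problems and value iteration)*
Let $\mathcal M$ be $T$-transient.
(i) **COP** is feasible if and only if **COP**$'$ is, and their values agree. If $\rho'$ is an optimal occupation measure of **COP**$'$, then $w(\Lambda\rho')$ is optimal for **COP**.
(ii) Let $K=0$, $\|c^0\|_\infty\le1$ and $0<\epsilon<1$. Value iteration in $\mathcal M'$, started at zero, gives the value function of $\mathcal M$ within $\epsilon$ after $n^{O(1)}\log(T/\epsilon)$ sweeps.

**Proof:** Part (i) follows from Theorems 5.1 and 2.1 (i). For (ii), the costs in $\mathcal M'$ are at most $HT^r$ in absolute value. The error after $t$ sweeps is therefore at most $(1-1/H)^tH^2T^r$. ■

**Remark 5.1** *(Effectiveness)*
The construction solves no optimization problem, and the labels need not be computed. For rational data, a round multiplies the bit length of the numbers by a constant and adds $O(\log(nT))$ bits. There are $O(\log n)$ rounds, so $\mathcal M'$ can be written down in time polynomial in the size bound and the input length.

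A discounted model with factor $\alpha\ge1/2$ is $T$-transient with $T=1/(1-\alpha)$. The theorem thus also applies to discount factors arbitrarily close to one. We have not tried to optimize the exponent 18.

## 6 The expected average cost

Let $\mathcal M$ be stochastic. For each $g\in U_D$, fix a set $Y_g$ consisting of one state from each recurrent class of $g$. In this section $T$ bounds, for every $g$ and every initial state, the expected number of transitions until the first later visit to $Y_g$. This puts no restriction on the model: if $p$ is the smallest positive transition probability, one can take $T=np^{-n}$.

**Theorem 6.1** *(Exact reduction, the average cost)*
For every finite stochastic model, with $T$ as above, $\mathbf L_{ea}$ has a representation with horizon $22D_*=O(n^{18})$, size $m(n\log T)^{O(\log n)}$ and nonnegative outputs.

**Proof:** A stationary distribution is the occupation measure of a cycle divided by its expected length. We first carry out this division inside a scheme, and then choose the recurrent class.

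*Step 1: normalized cycles.* Fix $y\in\mathbf X$ and put

$$\mathbf X_y=\{x:\ \delta_y-\delta_x\in\Delta\mathbb R_+^{\mathcal K}\}.$$

Obtain $\mathcal M_y$ from $\mathcal M$ by turning all transitions into $y$ into absorption, and by adding at each state an action "stop" that absorbs at once. Take the scheme of Theorem 4.1 for $\mathcal M_y$. Delete the rules whose output charges a stop action or a state outside $\mathbf X_y$.

Write $s^\circ$ for a vector $s$ with its $y$-coordinate removed. We define a new scheme for the linear map $\Delta^*\xi=((\Delta\xi)^\circ,|\xi|)$. It has a node $\star_y$ with label $(0,1)$, and nodes $(v,t)$ with labels $(s_v^\circ/t,1)$, for $t\in\mathbb G_{D_*}\cap[1,8D_*T^r]$. From $\star_y$ one may move to any $(y,t)$, with output zero.

Consider a remaining rule $b$ at $v$, and values $t,t_i$ in this range with

$$\bar t:=|\Lambda_b|+\sum_ip_it_i\le t.$$

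Give $(v,t)$ a rule that has output $\Lambda_b/t$, moves to $(v_i,t_i)$ with probability $p_it_i/t$, and moves to $\star_y$ with probability $1-\bar t/t$. The operators $\Delta$ of $\mathcal M_y$ and $\mathcal M$ agree outside $y$, so (2) holds for $\Delta^*$. The absorption probability of each new rule equals the mass of its output.

Apply Lemma 3.2 with $H=22D_*$ to get a model $\mathcal M'_y$. Let $Y$ be the set of $y$ for which $\star_y$ is a state of $\mathcal M'_y$. The coordinates of $\Delta\xi$ sum to zero in a stochastic model. Hence, for $y\in Y$, every total output $\rho_y$ from $\star_y$ satisfies

$$\rho_y\ge0,\qquad|\rho_y|=1,\qquad\Delta\rho_y=0,\qquad\bar\rho_y=0\text{ outside }\mathbf X_y.\tag{9}$$

*Step 2: stationary distributions are obtained.* Let $y\in Y_g$. Its recurrent class lies in $\mathbf X_y$: for $x$ in the class, take the occupation measure of $g$ from $y$ until $x$ is hit.

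In $\mathcal M_y$, the policy that follows $g$ on this class and stops elsewhere is $T$-transient. Take its plan from Theorem 4.1, restricted to the nodes reachable from $y$. By (3), $\xi_y$ is the occupation measure of one cycle of $g$ from $y$. Since outputs are nonnegative, no rule of this plan was deleted.

Apply Lemma 3.1 to $h(v)=1+|\xi_v|\le2D_*T^r$. We get grid values $t(v)\in[2h(v),4h(v)]$ with $t(v)\ge|\Lambda_{b(v)}|+(Pt)(v)$. The nodes $(v,t(v))$ and $\star_y$ thus carry a choice of rules in the new scheme.

Between visits to $\star_y$ the transition matrix is $P(v,w)t(w)/t(v)$. Its Green matrix has the same diagonal as that of $P$, so each passage lasts at most $D_*$ steps on average. A passage from $(y,t(y))$ has expected output $\xi_y/t(y)$. It therefore ends in absorption with probability $|\xi_y|/t(y)$, which is at least $1/8$ because $|\xi_y|\ge1$.

We have obtained a plan of duration at most $D_*+8(D_*+1)\le11D_*$. Its total output from $\star_y$ is $\xi_y/|\xi_y|$, the stationary state-action distribution of the class. By Lemma 3.2 (ii), $y\in Y$ and this output is achieved in $\mathcal M_y'$.

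*Step 3: choosing the class.* Let $\mathcal M_0$ be $\mathcal M$ with a stop action added at each $y\in Y$. For every $g$, the policy that stops on $Y_g$ and follows $g$ elsewhere is $T$-transient. Let $\mathcal M_0'$ be the model given by Theorem 5.1 for $\mathcal M_0$, and let $\lambda_b(y)$ be the coordinate of its output $\Lambda_b$ at $(y,\text{stop})$. Choose $M>0$ with $\sum_y\lambda_b(y)\le M/(4D_*)$ for all $b$.

Replace the outputs of $\mathcal M_0'$ by zero, and let each of its actions $b$ also move to $\star_y$ with probability $\lambda_b(y)/M$. Multiply the outputs of each $\mathcal M'_y$, $y\in Y$, by $M$. The union $\mathcal M'$ of these models has horizon $22D_*$ and the stated size.

Under a stationary policy of $\mathcal M'$, the total output from $\beta$ is $\rho=\sum_yq(y)\rho_y$. Here $q$ is the stop part of the former total output of $\mathcal M_0'$. By Theorem 5.1, $\beta-q\in\Delta\mathbb R_+^{\mathcal K}$. By (9), $\Delta\rho=0$ and

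$$\beta-\bar\rho=(\beta-q)+\sum_yq(y)(\delta_y-\bar\rho_y)\in\Delta\mathbb R_+^{\mathcal K}.$$

Theorem 2.1 now gives $\Lambda\,\mathbf L'(\beta)\subset\mathbf L_{ea}(\beta)$.

Conversely, fix $g$. By Theorem 5.1 we can make $q(y)$, for $y\in Y_g$, the probability of entering the class of $y$, with $q=0$ elsewhere. By Step 2 we can make $\rho_y$ the stationary distribution of that class. Then $\rho=f_{ea}(\beta,g)$, and convexity gives the reverse inclusion. ■

## 7 Optimality of the size

**Theorem 7.1** *(Lower bound)*
Let $d\ge128$ and $4d\le h\le2^d$ be integers, and put $L=4^h$. There is a model with $n=2^d(1+3dh)$ states and two actions per state, in which every policy has the same expected lifetime $T$, with $L^2\le\log T\le L^3$. Every representation of its sets $\mathbf L$ with horizon $H\le2^{L/4}$ has size at least

$$2^{hd/32}\ \ge\ (n\log T)^{(\log n)/700}.$$

The outputs of the representation may have either sign.

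The assumptions give $n\le2^{h/2}$ and $\log n\le3d$. These imply the displayed inequality, as well as $\log T\ge n$ and $2^{L/4}\ge2^n$. For $h=4d$ the model has an encoding of length polynomial in $n$, and the bound is $n^{\Omega(\log n)}$. For $h=2^d$ the bound is $2^{\Omega(\sqrt n)}$, so the dependence on $T$ in Theorem 5.1 cannot be removed.

**Proof:** *Step 1: the model.* Put $R=2^L$ and $T=R^{(d+1)L+2}$. A *word* is a binary string $o$ of length $|o|\le d$. Words of length $d$ are *leaves*, and the others are *inner*. For a leaf $\ell$, let $u(\ell,j)$ be its prefix of length $j-1$, and let $\ell^j$ be $\ell$ with its $j$-th bit $\ell_j$ flipped.

The states are the leaves $\ell$ and the triples $(\ell,j,i)$ with $1\le j\le d$ and $0\le i<3h$. The actions are $a\in\{0,1\}$. We set $\mathcal P=(1-1/T)\mathcal P^0$, where $\mathcal P^0$ is the following stochastic law.

- From $\ell$, under either action, move to $(\ell,j,0)$ with $j$ uniform.
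- From $(\ell,j,i)$, move to $(\ell,j,i+1)$ with probability $R^{-a2^i}$, and to $\ell$ otherwise. Here $(\ell,j,3h)$ means $\ell^j$.

Choose integers $B_o\in\{|o|L+1,\dots,|o|L+L\}$ independently and uniformly, one for each word. Put $A_{\ell j}=B_\ell-B_{u(\ell,j)}$, so that $1\le A_{\ell j}<2^{3h}$. Let $g\in U_D$ choose 0 at the leaves, and choose at $(\ell,j,i)$ the binary digit of $A_{\ell j}$ of weight $2^i$. Define

$$B_{\ell ji}=B_\ell-(A_{\ell j}\bmod2^i),\qquad\nu(\ell)=dR^{B_\ell},\qquad\nu(\ell,j,i)=R^{B_{\ell ji}}.$$

Under $g$ and $\mathcal P^0$, the $\nu$-flow from $(\ell,j,3h-1)$ to $\ell^j$ is $R^{B_{u(\ell,j)}}$, and so is the flow from $(\ell^j,j,3h-1)$ to $\ell$. It follows that $\nu$ is invariant.

We regard $\nu$ as a vector on $\mathcal K$ supported on the pairs $(x,g(x))$. Then $\Delta\nu=\bar\nu/T$ and $|\nu|\le T/R$. With $\theta=T/|\nu|\ge1$ and $\beta=\bar\nu/|\nu|$, we have $\theta\nu\in\mathbf Q(\beta)=\mathbf L(\beta)$.

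*Step 2: a representation gives a scheme.* Suppose that there is a representation with horizon $H\le2^{L/4}$ and size $N<2^{hd/32}$. Split its transitions into binary steps, as in the proof of Theorem 4.1, using one new node for each nonzero probability. Delete the nodes that cannot be reached from $\mathbf X$. There remain at most $N$ nodes and $N$ rules. Under any policy, each node is visited at most $H+1\le2H$ times on average.

We make the outputs nonnegative by a shift like that of [9, Proposition 3.2]. For $\kappa\in\mathcal K$, let $\gamma_\kappa(v)$ be the least $\kappa$-coordinate of a total output from $v$. It vanishes on $\mathbf X$, since some policy of $\mathcal M$ avoids $\kappa$. Replace $\Lambda_b(\kappa)$ by

$$\Lambda_b(\kappa)+\sum_ip_i\gamma_\kappa(v_i)-\gamma_\kappa(v).$$

This is nonnegative by the optimality equation, and the total outputs from $\mathbf X$ do not change.

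All total outputs $\xi$ from a node $v$ have the same $\Delta\xi$. Otherwise, take a policy that reaches $v$ from some $x\in\mathbf X$ with positive probability, and continue it from $v$ in two different ways. The two total outputs could not both lie in $\mathbf Q(\delta_x)$. Call the common value $s_v$. Then $s_x=\delta_x$ and (2) holds. Neither the labels nor the outputs depend on $B$.

For each $B$, fix a stationary policy $w$ whose total output from $\beta$ is $\theta\nu$, and put $\mu=f'(\beta,w)/\theta$. Define

$$\phi_b(x)=\mu(b)\Lambda_b(x,g(x))/\nu(x),\qquad\text{so that}\qquad\sum_b\phi_b(x)=1.\tag{10}$$

If $\mu(b)>0$, then $\Lambda_b$ is supported on the pairs $(x,g(x))$.

*Step 3: for some $B$, each node and rule involves few words.* A *test* is one of the following sets $C\subset\mathbf X$. Each test has a scale $B_C$ and is owned by a word.

- The singleton $\{(\ell,j,i)\}$ has scale $B_{\ell ji}$. It is owned by $\ell$ if $i\le h$, and by $u(\ell,j)$ if $i>h$.
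- For an inner word $u$, the set $C_u$ of all states whose leaf begins with $u0$ has scale $B_u$. It is owned by $u$.

There are at most $n$ tests. If $C$ is owned by a leaf $\ell$, then $0\le B_\ell-B_C<2^h$. If it is owned by an inner word $u$, then $B_C\equiv B_u\pmod{2^h}$. In both cases, a prescribed value of $B_C$ confines the owner's number to a fixed set of probability at most $2^{-h}$.

Write $s(C)=\sum_{x\in C}s(x)$ and $s[C]=R^{-B_C}s(C)$. Under $\mathcal P^0$, the $\nu$-flows into and out of $C$ are at most $d2^dR^{B_C}$. Thus $0\le\xi\le\nu$ implies $|(\Delta\xi)[C]|\le d2^d+|\nu|/T\le n$. By (1), $\bar\mu(v)f'(\delta_v,w)\le2H\mu$. Applying $\Lambda$ and then $\Delta$ gives

$$\bar\mu(v)\,|s_v[C]|\le2Hn.\tag{11}$$

Put $\eta=1/(nN)$ and $k=\lfloor d/8\rfloor$. Call $C$ *active* at $v$ if the left side of (11) exceeds $\eta$. Let $Z_v$ be the set of owners of the tests active at $v$. For a rule $b$, let $Z_b$ be the set of leaves with $\phi_b(\ell)>\eta$.

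We have $2Hn/\eta<\sqrt R$. If $C$ and $C'$ are both active at $v$, then $B_C-B_{C'}$ is therefore the integer nearest to $\log_R|s_v(C)/s_v(C')|$, a number that does not depend on $B$.

Fix $v$ and $k$ tests with distinct owners. If all are active, their scales are determined by the first one, which has at most $(d+1)L$ possible values. By independence, this event has probability at most $(d+1)L\,2^{-hk}$. The same bound holds for the event that $k$ given leaves lie in $Z_b$, because for such leaves

$$\eta<\mu(b)\Lambda_b(\ell,0)/(dR^{B_\ell})\le1.$$

The probability that some $Z_v$ or $Z_b$ has at least $k$ elements is thus at most

$$2N\,n^k(d+1)L\,2^{-hk}\le N\,2^{-h(k/2-3)}\le N\,2^{-hd/32}<1.$$

Fix $B$ such that all these sets have fewer than $k$ elements.

*Step 4: potentials.* A *configuration* assigns a bit $\omega_u$ to each inner word and a set $S_\ell\subset\{1,\dots,d\}$ to each leaf, such that

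$$j\in S_\ell\ \Longrightarrow\ \omega_{u(\ell,j)}=\ell_j.\tag{12}$$

It *satisfies* a set $Z$ of words if $|S_\ell|>d/2$ for every leaf $\ell\in Z$.

Suppose that $Z\subset Z'$, that $|Z'|\le d/2$, and that a configuration satisfies $Z$. Then some configuration agrees with it on $Z$ and satisfies $Z'$. To see this, make $S_\ell$ empty for the leaves outside $Z$, and add the words of $Z'\setminus Z$ to $Z$ one at a time. An inner word requires no change. For a new leaf $\ell$, call $j$ *blocked* if $u(\ell,j)\in Z$, or if some leaf of $Z$ first differs from $\ell$ at position $j$. At most $|Z|<d/2$ positions are blocked. Let $S_\ell$ consist of the others, and reset $\omega_{u(\ell,j)}=\ell_j$ for $j\in S_\ell$. This preserves (12) and the data on $Z$.

A configuration gives each test a sign $\lambda_C=\pm1$, which depends only on the data at its owner. The sign is $+1$ exactly in the following cases:

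- $C=\{(\ell,j,i)\}$ with $i\le h$ and $j\in S_\ell$;
- $C=\{(\ell,j,i)\}$ with $i>h$ and $\omega_{u(\ell,j)}=\ell_j$;
- $C=C_u$ with $\omega_u=1$.

Its *potential* is $\Phi=\sum_C\lambda_CR^{-B_C}1_C$. We have $\|\Phi\|_\infty\le1$ and $\langle s,\Phi\rangle=\sum_C\lambda_Cs[C]$. We now compute $\nu(x)(\Phi-\mathcal P^0\Phi)(x)$ under $g$, writing $\lambda_{\ell ji}$ for the sign of a singleton.

- At a leaf $\ell$ it equals $-\sum_j\lambda_{\ell j0}=d-2|S_\ell|$.
- At $(\ell,j,i)$ with $i<3h-1$ it equals $\lambda_{\ell ji}-\lambda_{\ell j,i+1}$, which is at most 0 by (12).
- At $(\ell,j,3h-1)$, put $u=u(\ell,j)$. The singleton contributes $(-1)^{\ell_j+\omega_u}$, and $C_u$ contributes the opposite. At most $2d$ other tests separate $\ell$ from $\ell^j$, and their scales exceed $B_u$. The total is at most $2d/R$.

Replacing $\mathcal P^0$ by $\mathcal P$ changes each value by at most $|\nu|/T\le1/R$. If the configuration satisfies $Z_b$, then $d-2|S_\ell|\le-1$ on $Z_b$, while $\phi_b(\ell)\le\eta$ at the other leaves. Since $(d+1)2^d\le n$, we obtain

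$$\mu(b)\langle\Delta\Lambda_b,\Phi\rangle\le-\sum_\ell\phi_b(\ell)+n\eta+\frac{3d}R\sum_x\phi_b(x).\tag{13}$$

*Step 5: the contradiction.* For each node $v$ define

$$\psi(v)=\max\sum_{C\text{ owned in }Z_v}\lambda_Cs_v[C],\qquad\chi(v)=\sum_{C\text{ not owned in }Z_v}|s_v[C]|,$$

where the maximum is over the configurations that satisfy $Z_v$. Then $\bar\mu(v)\chi(v)\le n\eta$. Moreover, $\langle s_v,\Phi\rangle\le\psi(v)+\chi(v)$ for every configuration that satisfies $Z_v$. In particular, $\psi+\chi\ge-1$ on $\mathbf X$.

Let $b$ be a rule at $v$, and take a configuration that attains $\psi(v)$. The union of $Z_v$, $Z_b$ and the sets $Z_{v_i}$ has at most $4k\le d/2$ words. By Step 4 we can change the configuration outside $Z_v$ so that it satisfies this union. Let $\Phi_b$ be its potential. By (2),

$$\psi(v)-\chi(v)\le\langle s_v,\Phi_b\rangle\le\langle\Delta\Lambda_b,\Phi_b\rangle+\sum_ip_i(\psi+\chi)(v_i).$$

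Multiply by $\mu(b)$ and sum over $b$. The $\mu$-flow into a node $v$ is $\bar\mu(v)-\beta(v)/\theta$. With (10) and (13) we get

$$-1\le\sum_x\frac{\beta(x)}\theta(\psi+\chi)(x)\le2\sum_v\bar\mu(v)\chi(v)-2^d+Nn\eta+\frac{3dn}R\le4-2^d.$$

This is impossible, so $N\ge2^{hd/32}$. ■
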